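\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Rb}{{\overline{\mathbb{R}}}}

\title{When skewness and kurtosis are\\
locally best invariant tests of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Takemura, Matsui and Kuriki showed, under a domination condition, that the
sample skewness or kurtosis is the locally best invariant (LBI) test of
normality if the score function is a cubic or an even quartic. We derive
the LBI test from a one-sided bound on the alternatives, without assuming
densities or moments, and we prove a converse: the LBI test at a single
level and a single sample size $n\ge7$ determines the score, up to a
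factor and a quadratic. This gives necessary and sufficient conditions for
the skewness and the kurtosis to be LBI, and the bound $7$ is sharp. For
infinitely divisible alternatives we express the conditions through the
L\'evy measure. Under differentiability in quadratic mean, and a left tail
condition in the case of the skewness, the optimality is uniform over all
sample sizes.
\end{abstract}

\section{Introduction}

\citet{Pearson} expected the sample skewness and kurtosis to supply ``the
most efficient criteria'' of normality for large samples and small
departures. \citet{TMK}, cited below as TMK, gave this an exact form for a
fixed sample size $n$. Their Theorem 1 represents the LBI statistic as an
integral of the score function, assuming a domination condition and the
absence of an atom at the critical value. Their Corollary 1 identifies the
statistic with the skewness for a cubic score and with the kurtosis for an
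even quartic score.

The domination condition is much stronger than it looks. It forces
sub-Gaussian tails (Appendix \ref{app:TMK}), and so it fails for the $t$,
gamma and generalized hyperbolic families, and indeed for every non-normal
infinitely divisible law. Moreover the result gives only a sufficient
condition, and the range of alternatives in which it is informative may
shrink as $n$ grows. We improve it in four ways.
\begin{enumerate}
\item We replace domination by a one-sided bound, which does not restrict
how heavy the tails are. For $n\ge5$ the condition on atoms is shown to be
automatic, unless the family is tangent to the normal family
(Theorem \ref{thm:lbi}).
\item We prove the converse for every level and every $n\ge7$, and show
that it fails for $n\le6$ (Theorem \ref{thm:converse}).
\item For infinitely divisible families with mild smoothness, we find all
LBI statistics and decide exactly when the skewness or the kurtosis is LBI
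(Theorem \ref{thm:id}). Finite variance is not sufficient, and finite third
or fourth moments are not necessary.
\item We prove optimality uniformly in $n$ (Theorem \ref{thm:uniform}).
For instance, against the $t$-family the power gain of the kurtosis test,
divided by that of the most powerful invariant test, tends to one uniformly
over all $n\ge4$ as the degrees of freedom increase.
\end{enumerate}

The LBI property of the two statistics goes back to \citet{Ferguson} for
outlier models, and \citet{Salvan} obtained the skewness for the
skew-normal family. \citet{CHP} proved that the skewness is optimal in Le
Cam's sense against Edgeworth-type alternatives at distance $n^{-1/2}$.
All these are sufficient conditions, for fixed $n$ or for contiguous
alternatives. The use of $L^1$-derivatives for locally best tests is
classical \citep{Witting}, as is the fact that the score of a statistic is
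a conditional expectation of the full score \citep{LCY}. The first part of
Theorem \ref{thm:lbi} builds on these ideas. The rank argument in our
converse is of the kind used for sufficient statistics by \citet{Koopman}.
Our treatment of infinitely divisible laws adapts the leading term approach
of \citet{Hall} to the total variation norm. Related expansions and bounds
are given by \citet{Lam}, \citet{BC} and \citet{CDM}.

Section \ref{sec:lbi} contains the general LBI theorem and its converse.
Section \ref{sec:id} applies them to normal mixtures and infinitely
divisible families, and Section \ref{sec:uniform} deals with uniformity in
$n$. Proofs are collected in Appendix \ref{app:proofs}. We consider only
univariate observations and one-sided alternatives.

\section{Locally best invariant test and its converse}
\label{sec:lbi}

Let $\Phi$ be the standard normal distribution, $\phi$ its density, and
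$H_j$ the monic Hermite polynomials. We write $h\Phi$ for the signed
measure with density $h\phi$, and $\|\cdot\|$ for the total variation norm.
Integrable functions are identified with measures. The letter $q$ always
stands for a polynomial of degree at most two.

Let $F_\theta$, $\theta\ge0$, be distributions on $\R$ with $F_0=\Phi$. We
observe $n\ge3$ independent values $x_1,\dots,x_n$ from an unknown
location-scale transform of $F_\theta$ and test $\theta=0$ against
$\theta>0$. Put
\[
A=\frac1n\sum_{i=1}^n x_i,\qquad B^2=\frac1n\sum_{i=1}^n(x_i-A)^2,\qquad
z_i=\frac{x_i-A}{B}.
\]
The maximal invariant $Z=(z_1,\dots,z_n)$ lies on the sphere
$\mathbb S=\{\sum z_i=0,\ \sum z_i^2=n\}$. Under $\Phi$ the variables
$A,B,Z$ are independent, $A\sim N(0,1/n)$, $nB^2\sim\chi^2_{n-1}$, and $Z$
is uniform. Null expectations are denoted by $E_0$. Let
$v_i\in\mathbb S$ have $i$-th coordinate $\sqrt{n-1}$ and all others
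$-1/\sqrt{n-1}$. Except at the points $\pm v_i$, all coordinates of $Z$
belong to $I=(-\sqrt{n-1},\sqrt{n-1})$.

Fix $0<\alpha<1$. By a test we mean a measurable
$\omega:\mathbb S\to[0,1]$ with $E_0[\omega]=\alpha$. (The decision made
when $B=0$ affects none of our results.) With $p_r=\sum z_i^r$, the
skewness test rejects for large $p_3$, and the kurtosis test ($n\ge4$) for
large $p_4$. Let $\beta(\omega;\theta)$ be the power and
$\beta^*(\theta)=\sup_\omega\beta(\omega;\theta)$. We call $\omega$ LBI if
\[
\beta^*(\theta)-\beta(\omega;\theta)=o(\theta)\qquad(\theta\downarrow0).
\]
We also use the efficiency
\begin{equation}
\label{eq:eff}
e_n(\omega;\theta)=\frac{\beta(\omega;\theta)-\alpha}{\beta^*(\theta)-\alpha}.
\end{equation}

Our regularity condition concerns only the negative part $D_\theta^-$ of
$D_\theta=(F_\theta-\Phi)/\theta$.

\begin{assumption}
\label{ass:1}
$\displaystyle\limsup_{\theta\downarrow0}D_\theta^-(\R)<\infty$ and
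$\displaystyle\lim_{M\to\infty}\limsup_{\theta\downarrow0}D_\theta^-(|x|>M)=0$.
\end{assumption}

It holds if $F_\theta\ge\Phi-\theta g$ for an integrable $g$, and it holds
if $D_\theta$ converges in norm. The latter is implied by the condition of
TMK (Appendix \ref{app:TMK}).

Since $\|D_\theta\|=2D_\theta^-(\R)$, every sequence $\theta\downarrow0$
has a subsequence along which $D_\theta$ converges weakly on the compact
space $\Rb=[-\infty,\infty]$. We call such a limit a \emph{tangent} of the
family. It has total mass zero, and by Assumption \ref{ass:1} it is of the
form
\[
\nu=\nu_0+c_+\delta_{+\infty}+c_-\delta_{-\infty},\qquad c_\pm\ge0,
\]
where $\nu_0$ is a finite signed measure on $\R$. A smooth family with
score $h$ has the single tangent $h\Phi$. The masses $c_\pm$ describe rare
and remote outliers, and tangents $q\Phi$ describe changes of location and
scale.

For fixed $z$ let $K(x,z)\phi(x)$ be the null density of $A+Bz$. Averaging
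the normal density of $A$ over $B$ gives
\begin{equation}
\label{eq:K}
K(x,z)=\frac{\sqrt n\,e^{-(n-1)x^2/2}}{(1+z^2)^{(n-1)/2}}\,E[e^{xwR}],
\qquad w=\frac{\sqrt n\,z}{\sqrt{1+z^2}},\quad R\sim\chi_{n-1}.
\end{equation}
For any finite signed measure $\nu$ on $\R$ or $\Rb$ define
\[
\psi_\nu(z)=\int_\R K(x,z)\,\nu(dx),\qquad
T_\nu(Z)=\sum_{i=1}^n\psi_\nu(z_i).
\]
If $\nu=h\Phi$, then $\psi_\nu(z)=E_0[h(A+Bz)]$ and $T_\nu$ is a constant
multiple of the statistic of TMK.

\begin{theorem}
\label{thm:lbi}
Let $n\ge3$ and suppose that Assumption \ref{ass:1} holds.

\noindent(i) Along any sequence on which $D_\theta\to\nu$,
\begin{align}
\frac{\beta^*(\theta)-\alpha}{\theta}
&\to\max_{\omega}E_0[\omega T_\nu]+n(c_++c_-),\label{eq:envelope}\\
\frac{\beta(\omega;\theta)-\alpha}{\theta}
&\to E_0[\omega T_\nu]+\sum_{i=1}^n\{c_+\omega(v_i)+c_-\omega(-v_i)\}.
\label{eq:slope}
\end{align}
In (\ref{eq:slope}), $\omega$ is any test if $c_+=c_-=0$, and any test
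continuous at the points $\pm v_i$ otherwise.

\noindent(ii) For every finite signed measure $\mu$ on $\R$, the null
distribution of $T_\mu$ is either degenerate or free of atoms. For $n\ge5$
it is degenerate if and only if $\mu$ is of the form $q\Phi$.

\noindent(iii) Let $\mu$ be such a measure with $T_\mu$ nondegenerate. If
every tangent is of the form $\mu+q\Phi$, then the test $\omega_\mu$ with
rejection region $T_\mu>k$ is LBI, and it is the only LBI test up to null
sets.
\end{theorem}

Part (iii) contains Theorem 1 of TMK. Since $E_0[T_\nu]=-n(c_++c_-)$, the
limit in (\ref{eq:envelope}) is at least $n(1-\alpha)(c_++c_-)$, with
strict inequality if $T_\nu$ is nondegenerate. Hence, if $n\ge5$ and no
tangent is of the form $q\Phi$, then $\beta^*(\theta)-\alpha$ is of exact
order $\theta$, and $\omega$ is LBI if and only if
$e_n(\omega;\theta)\to1$.

We now state the converse.

\begin{theorem}
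\label{thm:converse}
Suppose that Assumption \ref{ass:1} holds. In (i)--(iii) fix any $n\ge7$
and any $\alpha\in(0,1)$.

\noindent(i) The skewness test is LBI if and only if every tangent is of
the form
\[
(\lambda x^3+q)\Phi+c_+\delta_{+\infty},\qquad\lambda\ge0.
\]
(ii) The kurtosis test is LBI if and only if every tangent is of the form
\[
(\lambda x^4+q)\Phi+c_+\delta_{+\infty}+c_-\delta_{-\infty},\qquad\lambda\ge0.
\]
(iii) Suppose that no tangent charges $\pm\infty$, and let $\mu$ be a finite
signed measure on $\R$ not of the form $q\Phi$. Then $\omega_\mu$ is LBI if
and only if every tangent is of the form $\lambda\mu+q\Phi$,
$\lambda\ge0$.

\noindent(iv) The bound $7$ is sharp. For $3\le n\le6$ and every $\alpha$,
the skewness test is LBI against some family whose only tangent is $h\Phi$,
with $h$ a polynomial of degree seven. For $4\le n\le6$ the same is true of
the kurtosis test.
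\end{theorem}

The conditions in (i) and (ii) do not involve $n$ or $\alpha$, and the proof
of sufficiency works for $n\ge3$ and $n\ge4$ respectively. Thus, if one of
the two tests is LBI for one level and one $n\ge7$, it is LBI for all
levels and all sample sizes.

Nothing in this section depends on the normalization by $\theta$. It can be
replaced throughout by any positive function $d_\theta\to0$.

\section{Normal mixtures and infinitely divisible families}
\label{sec:id}

\subsection{Variance-mean mixtures}

Let $X$ given $Y$ be $N(b(Y-1),Y)$, where
\[
E[Y-1]=O(\theta),\qquad E[(Y-1)^2]=\theta+o(\theta),\qquad
E[(Y-1)^4]=o(\theta).
\]
Then $E|Y-1|^3=o(\theta)$. The map $y\mapsto N(b(y-1),y)$ into $L^1$ is
bounded and smooth. Its first two derivatives at $y=1$ are
$(bH_1+H_2/2)\phi$ and $(b^2H_2+bH_3+H_4/4)\phi$, and the Taylor remainder
has norm at most $C|y-1|^3$. So Assumption \ref{ass:1} holds, and every
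tangent is of the form $\frac18(H_4+4bH_3)\Phi+q\Phi$. By Theorem
\ref{thm:lbi}, for $n\ge5$ the LBI statistic is
\[
E_0[B^4]\,p_4+4b\,E_0[B^3]\,p_3 .
\]
In the generalized hyperbolic family the moments of $Y$ are ratios of
Bessel functions,
$E[Y^j]=K_{l+j}(1/\theta)/K_l(1/\theta)=1+\theta j(2l+j)/2+O(\theta^2)$,
and the three conditions hold. This justifies the statistic found by TMK
for that family.

\subsection{General infinitely divisible families}

Let $F_\theta$, $\theta>0$, be non-normal infinitely divisible laws
converging weakly to $\Phi$, with L\'evy measures $\Lambda_\theta$. We write
the logarithm of the characteristic function as
$ia_\theta t-b_\theta^2t^2/2+\ell_\theta(t)$, where
\[
\ell_\theta(t)=\int\Big(e^{itu}-1-\frac{itu-t^2u^2/2}{1+u^4}\Big)\Lambda_\theta(du).
\]
Put
\[
\kappa_\theta=\int\frac{u^3}{1+u^4}\Lambda_\theta(du),\qquad
\rho_\theta(du)=\frac{u^4}{1+u^4}\Lambda_\theta(du),\qquad
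d_\theta=|\kappa_\theta|+\rho_\theta(\R).
\]
By the convergence criterion for infinitely divisible laws
\citep[Theorem 8.7]{Sato}, $a_\theta\to0$, $b_\theta\to1$, and
$\Lambda_\theta(|u|>\epsilon)\to0$ for each $\epsilon>0$. Hence
$d_\theta\to0$. Convolution powers are denoted by $F_\theta^s$, and
distributional derivatives by $\partial$. We need some smoothness.

\begin{assumption}
\label{ass:2}
There are functions $g_\theta$ with
$\|g_\theta\|+\|\partial g_\theta\|=O(1)$ and
$\|F_\theta^{1/5}-g_\theta\|=o(d_\theta)$.
\end{assumption}

\begin{proposition}
\label{prop:smooth}
Assumption \ref{ass:2} holds in each of the following cases.

\noindent(a) Every $F_\theta$ is self-decomposable.

\noindent(b) $F_\theta$ is the law of $X(m)/\sqrt m$, $m=1/\theta$, where
$X$ is a non-Gaussian L\'evy process, $X(1)$ has mean $0$ and variance $1$,
and the law of some $X(m_0)$ has a nonzero absolutely continuous part.
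\end{proposition}

Case (a) covers the stable and gamma families, and also the $t$ and
generalized hyperbolic families \citep{Halgreen}. For $u\ne0$ define
\[
R_uf=f(\cdot-u)-f+\frac{1}{u^4}
\Big(f(\cdot-u)-f+uf'-\frac{u^2}2f''+\frac{u^3}6f'''\Big).
\]
Set $r_u=R_u\phi$, $r_0=H_4\Phi/24$ and
$r_{\pm\infty}=\delta_{\pm\infty}-\Phi$.

\begin{theorem}
\label{thm:id}
Under Assumption \ref{ass:2}, the laws of $(X-a_\theta)/b_\theta$,
$X\sim F_\theta$, satisfy Assumption \ref{ass:1} with the normalization
$d_\theta$. Their tangents are exactly the measures
\begin{equation}
\label{eq:LK}
\nu=\frac{\kappa}{6}H_3\Phi+\int_{\Rb}r_u\,\rho(du),
\end{equation}
where $(\kappa,\rho)$ is a limit point of
$(\kappa_\theta,\rho_\theta)/d_\theta$, in the weak topology on $\Rb$. For
$n\ge5$, $\beta^*(\theta)-\alpha$ is of exact order $d_\theta$. For any
$n\ge7$ and any $\alpha$, the efficiency of the skewness test tends to one
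if and only if
\begin{equation}
\label{eq:crit3}
\max(-\kappa_\theta,0)+\rho_\theta((-\infty,M])=o(d_\theta)
\quad\text{for every }M>1,
\end{equation}
and that of the kurtosis test tends to one if and only if
\begin{equation}
\label{eq:crit4}
|\kappa_\theta|+\Lambda_\theta(1/M\le|u|\le M)=o(d_\theta)
\quad\text{for every }M>1.
\end{equation}
\end{theorem}

Formula (\ref{eq:LK}) splits the LBI statistic into a skewness term, a
kurtosis term with the nonnegative weight $\rho(\{0\})$, and a term due to
jumps of moderate size.

For example, the stable law of index $2-\theta$ and fixed asymmetry $b$ has
L\'evy density proportional to $(1+b\,\mathrm{sgn}\,u)|u|^{\theta-3}$. By
dominated convergence $(\kappa_\theta,\rho_\theta)/d_\theta$ has a limit in
which $\rho$ is nonzero and has a density on $\R$. So there is a unique LBI
test for $n\ge5$, and for $n\ge7$ it is neither the skewness nor the
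kurtosis test. TMK treated this family by a separate argument.

\subsection{L\'evy processes with finite variance}

In case (b) of Proposition \ref{prop:smooth}, let $\Lambda$ be the L\'evy
measure of $X(1)$ and put
\[
M_j(x)=\int_{|u|\le x}u^j\Lambda(du),\qquad\bar\Lambda(x)=\Lambda(|u|>x).
\]

\begin{corollary}
\label{cor:levy}
In case (b), let $n\ge7$. The efficiency of the skewness test tends to one
if and only if, as $x\to\infty$, $M_3(x)$ is eventually positive and
\[
x^{-1}M_4(x)+x^3\bar\Lambda(x)=o(M_3(x)).
\]
The efficiency of the kurtosis test tends to one if and only if
\[
x|M_3(x)|+x^4\bar\Lambda(x)=o(M_4(x)).
\]
\end{corollary}

The first condition holds if the third cumulant is finite and positive.
The second holds if the fourth cumulant is finite and the third is zero.
These are the cases which TMK obtained from the Edgeworth expansion. On the
other hand, let $\Lambda(du)=cu^{-1-\gamma}du$ on $u>1$, with $\gamma>2$.
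Then the skewness is LBI if and only if $\gamma\ge3$. For the symmetrized
measure the kurtosis is LBI if and only if $\gamma\ge4$. In both boundary
cases the corresponding population moment is infinite.

\section{Uniformity in the sample size}
\label{sec:uniform}

Pearson had large samples in mind, while the LBI property concerns a fixed
$n$. The next theorem covers both, and all intermediate regimes. We use the
usual differentiability in quadratic mean. The norm of $L^2(\Phi)$ is
written $\|\cdot\|_2$.

\begin{assumption}
\label{ass:3}
$F_\theta=(1+u_\theta)^2\Phi+F_\theta^\perp$, where $u_\theta\ge-1$, the
singular part $F_\theta^\perp$ has mass $o(\theta^2)$, and
$\|u_\theta-\theta h/2\|_2=o(\theta)$ for some $h\in L^2(\Phi)$.
\end{assumption}

Then $D_\theta\to h\Phi$ in norm and $\int h\,d\Phi=0$. Write $h=h_0+h_1$,
where $h_0$ is the projection of $h$ on the span of $H_1$ and $H_2$. Let
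$\omega_n$ be the LBI test for sample size $n$, and let
$x_-=\max(-x,0)$.

\begin{theorem}
\label{thm:uniform}
Under Assumption \ref{ass:3} with $h_1\ne0$, the following hold for every
$\alpha$ as $\theta\downarrow0$.

\noindent(i) For every $C>0$,
$\inf_{5\le n\le C/\theta^2}e_n(\omega_n;\theta)\to1$.

\noindent(ii) If $h_1=\lambda H_4$ with $\lambda>0$, so that $\omega_n$ is
the kurtosis test, then
\[
\inf_{n\ge4}e_n(\omega_n;\theta)\to1.
\]
(iii) If $h_1=\lambda H_3$ with $\lambda>0$, so that $\omega_n$ is the
skewness test, and if $\int x_-^6\,dF_\theta=O(1)$, then
\[
\inf_{n\ge3}e_n(\omega_n;\theta)\to1.
\]
The exponent $6$ cannot be replaced by a smaller one.
\end{theorem}

The proof also shows that the denominators in (\ref{eq:eff}) are positive
throughout these ranges for small $\theta$. Part (ii) needs no moments of
$F_\theta$, because a small fraction of arbitrary observations cannot lower
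the kurtosis by much. Combined with Theorem \ref{thm:converse}, it shows
that under the hypotheses of Theorem \ref{thm:uniform} the following are
equivalent: the kurtosis test is LBI for one $n\ge7$ and one level; $h_1$ is
a positive multiple of $H_4$; at every level the efficiency of the kurtosis
test tends to one uniformly in $n$.

The $t$-density with $1/\theta$ degrees of freedom is proportional to
$k_\theta(x)=(1+\theta x^2)^{-(1+1/\theta)/2}$. For $\theta\le1/20$ we have
$k_\theta\le(1+x^2/20)^{-10}$ and
$|(\partial/\partial\theta)\log k_\theta|\le x^4/4+x^2/2$. Dominated
convergence gives Assumption \ref{ass:3} with $h=H_4/4+H_2$, so (ii)
applies.

\appendix
\section{Proofs}
\label{app:proofs}

Below, $c$ and $C$ denote positive constants that may change from line to
line.

\subsection{Two lemmas}

\begin{lemma}
\label{lem:kernel}
For a finite signed measure $\mu$ on $\R$, the function $\psi_\mu$ is real
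analytic on $I$ and determines $\mu$. For each $j$, the map
$h\mapsto\psi_{h\Phi}$ is a bijection of the polynomials of degree at most
$j$.
\end{lemma}

\begin{proof}
In (\ref{eq:K}), $z\mapsto w$ is an analytic bijection of $I$. Since
$E[e^{yR}]\le C(1+y)^{n-2}e^{y^2/2}$ for $y\ge0$, we may integrate the
exponential series term by term when $w^2<n-1$:
\[
\psi_\mu(z)=\frac{\sqrt n}{(1+z^2)^{(n-1)/2}}\sum_{j=0}^\infty
\frac{E[R^j]}{j!}\,w^j\int x^je^{-(n-1)x^2/2}\mu(dx).
\]
This proves analyticity. If $\psi_\mu=0$, all moments of
$e^{-(n-1)x^2/2}\mu(dx)$ vanish. The Fourier transform of this measure is
entire, so $\mu=0$. Finally, $E_0[(A+Bz)^j]$ is a polynomial of degree $j$
with leading coefficient $E_0[B^j]>0$.
\end{proof}

\begin{lemma}
\label{lem:rank}
Let $\mathcal M\subset I^n$ be a nonempty smooth submanifold of codimension
$d$, where $n\ge2d+1$. Let $g_0,\dots,g_d$ be real analytic on $I$, and
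suppose that each sum $\sum_ig_j(z_i)$ is constant on $\mathcal M$. Then a
nontrivial linear combination of $g_0,\dots,g_d$ is constant on $I$.
\end{lemma}

\begin{proof}
The $d+1$ gradients $(g_j'(z_i))_{i\le n}$ lie in the $d$-dimensional normal
space. Hence all minors of order $d+1$ of the matrix $(g_j'(z_i))$ vanish
on $\mathcal M$. Near any point, some $n-d\ge d+1$ of the $z_i$ serve as
local coordinates on $\mathcal M$. Therefore
$\det(g_j'(t_i))_{0\le i,j\le d}$ vanishes on a nonempty open subset of
$I^{d+1}$, and by analyticity on all of it. So the vectors
$(g_0'(t),\dots,g_d'(t))$, $t\in I$, do not span $\R^{d+1}$.
\end{proof}

We shall work on the chamber
$\mathcal C=\{Z\in\mathbb S:z_1<\dots<z_n\}$. It is a connected analytic
manifold contained in $I^n$, and its images under permutations cover
$\mathbb S$ up to a null set. Each $T_\mu$ is symmetric, and it is analytic
on $\mathcal C$.

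\subsection{Proof of Theorem \ref{thm:lbi}}

(i) Suppose that $x_i=x$ and the other observations are standard normal.
By Bayes' formula, for almost every $x$ the law of $Z$ has density
$K(x,z_i)$ with respect to the uniform law. Both sides are weakly
continuous in $x$, so this holds for every $x$. Put
\[
g_\omega(x)=\sum_{i=1}^nE_0[\omega(Z)K(x,z_i)].
\]
Then $0\le g_\omega\le n$, and the $g_\omega$ are equicontinuous on compact
sets by (\ref{eq:K}). By Fubini's theorem $T_\nu$ is integrable,
$E_0[T_\nu]=n\nu_0(\R)$, and $\int g_\omega d\nu_0=E_0[\omega T_\nu]$.

Let $\Delta=F_\theta-\Phi$. In the identity
\[
F_\theta^{\otimes n}-\Phi^{\otimes n}
=\sum_{i=1}^nF_\theta^{\otimes(i-1)}\otimes\Delta\otimes\Phi^{\otimes(n-i)},
\]
replacing $F_\theta$ by $\Phi$ on the right costs at most
$\binom n2\|\Delta\|^2=O(\theta^2)$ in norm. Hence, uniformly in $\omega$,
\[
\frac{\beta(\omega;\theta)-\alpha}{\theta}=\int g_\omega\,dD_\theta+O(\theta).
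\]
As $x_i\to\pm\infty$ with the other observations fixed, $Z\to\pm v_i$. So
if $\omega$ is continuous at these points, $g_\omega$ extends continuously
to $\Rb$ with $g_\omega(\pm\infty)=\sum_i\omega(\pm v_i)$, and
(\ref{eq:slope}) follows.

For general $\omega$, take a continuous $\chi:\R\to[0,1]$ of compact
support with $\chi=1$ on $[-M,M]$. By the Arzel\`a--Ascoli theorem,
$\int g_\omega\chi\,dD_\theta\to\int g_\omega\chi\,d\nu_0$ uniformly in
$\omega$. Moreover
\[
-nD_\theta^-(|x|>M)\le\int g_\omega(1-\chi)\,dD_\theta
\le n\int(1-\chi)\,dD_\theta+nD_\theta^-(|x|>M).
\]
Letting $\theta\downarrow0$ and then $M\to\infty$, we obtain uniformly in
$\omega$
\[
E_0[\omega T_\nu]-o(1)\le\frac{\beta(\omega;\theta)-\alpha}{\theta}
\le E_0[\omega T_\nu]+n(c_++c_-)+o(1).
\]
This gives (\ref{eq:slope}) when $c_\pm=0$, and the upper bound in
(\ref{eq:envelope}). For the lower bound take a maximizer of
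$E_0[\omega T_\nu]$, which exists by the Neyman--Pearson lemma. Set it
equal to one on small neighborhoods of the $\pm v_i$, and multiply it by a
constant to restore the size. Apply (\ref{eq:slope}) and let the
neighborhoods shrink.

(ii) The level sets of a nonconstant analytic function on $\mathcal C$ are
null, which proves the dichotomy. If $\mu=q\Phi$, then $\psi_\mu$ is
quadratic and $T_\mu$ is constant. Conversely, let $n\ge5$ and let $T_\mu$
be constant. Lemma \ref{lem:rank}, with $\mathcal M=\mathcal C$, $d=2$ and
the functions $z,z^2,\psi_\mu$, shows that $\psi_\mu$ has degree at most
two. By Lemma \ref{lem:kernel}, $\mu=q\Phi$.

(iii) For each tangent, $T_\nu-T_\mu$ is constant. By (i), a test is LBI
exactly when it maximizes $E_0[\omega T_\mu]$. By (ii) and the
Neyman--Pearson lemma, the only maximizer is $\omega_\mu$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{lemma}
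\label{lem:rigid}
Let $n\ge7$, and let $\mu$ not be of the form $q\Phi$. Then $\omega_\mu$
maximizes $E_0[\omega T_\nu]$ if and only if $\nu_0=\lambda\mu+q\Phi$ for
some $\lambda\ge0$ and some $q$.
\end{lemma}

\begin{proof}
Sufficiency is clear. For necessity put $G=T_\mu-k$ on $\mathcal C$. Since
$0<\alpha<1$, $G$ takes both signs. Let $Y_+$ and $Y_-$ be the closures in
$\mathcal C$ of $\{G>0\}$ and $\{G<0\}$. They cover $\mathcal C$, because
$\{G=0\}$ has empty interior. By connectedness $Y=Y_+\cap Y_-$ is nonempty.
By the Neyman--Pearson lemma and continuity, there is $k'$ such that
$T_\nu\ge k'$ on $Y_+$ and $T_\nu\le k'$ on $Y_-$. Thus both $T_\mu$ and
$T_\nu$ are constant on $Y$.

We claim that $Y$ contains a hypersurface of $\mathcal C$. Choose $y\in Y$
at which the order of vanishing $j\ge1$ of $G$ is smallest. In a chart
around $y$, some partial derivative $G_1$ of $G$ of order $j-1$ has nonzero
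gradient at $y$. By minimality $G_1$ vanishes at all points of $Y$ in the
chart. Change coordinates so that a neighborhood $U$ of $y$ is a ball and
$\{G_1=0\}\cap U$ is its equatorial disc $\mathcal M$. Then
$Y\cap U\subset\mathcal M$. The set $U\setminus Y$ is disconnected, since
its intersections with $Y_+$ and $Y_-$ are disjoint, nonempty, relatively
closed, and cover it. Removing a proper subset of $\mathcal M$ would leave
$U$ connected. Hence $\mathcal M\subset Y$.

Now $\mathcal M$ has codimension $3$ in $\R^n$. By Lemma \ref{lem:rank}, a
nontrivial linear combination of $z,z^2,\psi_\mu,\psi_\nu$ is constant. The
coefficient of $\psi_\nu$ is nonzero, since $\psi_\mu$ is not a polynomial
of degree at most two. Lemma \ref{lem:kernel} gives
$\nu_0=\lambda\mu+q\Phi$. If $\lambda<0$, the constant test would do
strictly better than $\omega_\mu$. So $\lambda\ge0$.
\end{proof}

A test to which (\ref{eq:slope}) applies is LBI if and only if the limits
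(\ref{eq:envelope}) and (\ref{eq:slope}) agree for every tangent. Together
with Lemma \ref{lem:rigid}, this proves (iii).

For $\mu=x^r\Phi$, $r=3,4$, we have $T_\mu=E_0[B^r]p_r+\text{const}$. On
$\mathbb S$, the function $p_3$ is largest at the $v_i$ and smallest at the
$-v_i$ \citep{Wilkins}, and $p_4$ is largest at the $\pm v_i$
\citep{Dalen}. Hence the skewness test equals $1$ near $v_i$ and $0$ near
$-v_i$, and the kurtosis test equals $1$ near $\pm v_i$. The difference of
the two limits is therefore
\[
\max_\omega E_0[\omega T_\nu]-E_0[\omega_\mu T_\nu]
\]
for the kurtosis, and the same expression plus $nc_-$ for the skewness.
Lemma \ref{lem:rigid} now gives (i) and (ii).

For (iv), note that the seventh elementary symmetric function vanishes when
$n\le6$. Newton's identities with $p_1=0$, $p_2=n$ turn this into
\[
p_3p_4=\frac{12}{7}p_7-\frac{6n}{5}p_5+\frac{n^2}{2}p_3 .
\]
Let $k$ be the critical value of the test in question, and let
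$M>\max_{\mathbb S}|p_3|$. Then $(p_3-k)p_4$ and $(p_4-k)(p_3+M)$ are
positive exactly on the respective rejection regions. Each is of the form
$\sum_i\psi(z_i)$ with $\psi$ of degree seven. By Lemma \ref{lem:kernel} it
equals $T_{h\Phi}+\text{const}$, where $h$ has degree seven and
$\int h\,d\Phi=0$. The densities proportional to
$(1+\theta h+\theta^2h^2)\phi$ satisfy $D_\theta\to h\Phi$ in norm, and
Theorem \ref{thm:lbi}(iii) applies. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}

(a) A self-decomposable law has a L\'evy density which, multiplied by
$|u|$, decreases away from the origin on each side
\citep[Corollary 15.11]{Sato}. Hence there is a measure $\pi$ on
$(0,\infty)$ such that for $t>0$
\[
-\log|\hat F_\theta(t)|=\frac{\sigma^2t^2}{2}+\int J(tr)\,\pi(dr),\qquad
J(y)=\int_0^y\frac{1-\cos v}{v}\,dv .
\]
The ratio $J(y)/\log(1+y^2)$ is bounded away from $0$ and $\infty$. Thus
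$c_1Q\le-\log|\hat F_\theta|\le c_2Q$ with absolute constants, where
\[
Q(t)=\sigma^2t^2+\int\log(1+t^2r^2)\,\pi(dr)
\]
is convex in $\log t$. Fix $t_0>1$ with
$t_0^2/(4c_2)-1/c_1\ge(10/c_1)\log t_0$. Since
$\hat F_\theta(t)\to e^{-t^2/2}$, for small $\theta$ we have
$Q(1)\le1/c_1$ and $Q(t_0)\ge t_0^2/(4c_2)$. By convexity
$Q(t)\ge(10/c_1)\log t$ for $t\ge t_0$, that is,
$|\hat F_\theta(t)|^{1/5}\le t^{-2}$. So $F_\theta^{1/5}$ has a density
$g_\theta$ bounded uniformly in $\theta$. Self-decomposable laws are
unimodal \citep{Yamazato}, whence
$\|\partial g_\theta\|\le2\sup g_\theta$.

(b) The law of $X(m_0)$ dominates a nonzero bounded nonnegative function,
whose convolution square is continuous. So the law of $X(2m_0)$ dominates
$pU$, where $p>0$ and $U$ is uniform on an interval. The law of $X(m/5)$ is
then a mixture of laws having $U^{*j}$ as a convolution factor, with $j$
binomial with parameters $\lfloor m/(10m_0)\rfloor$ and $p$. We discard the
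terms with $j<cm$, whose weight is $O(e^{-cm})$ for small $c$. The density
of $U^{*j}$ is unimodal with maximum $O(j^{-1/2})$, so the derivative of
the remaining part has norm $O(m^{-1/2})$. Dividing the variable by
$\sqrt m$ makes this $O(1)$. Finally
$d_\theta\ge m\int u^4(m^2+u^4)^{-1}\Lambda(du)\ge c/m$, so the discarded
mass is $o(d_\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:id}}

We drop the subscript $\theta$ on $F$ and $d$, and put
$N=N(a_\theta,b_\theta^2)$. Let
$\|f\|_{(4)}=\sum_{j=0}^4\|\partial^jf\|$ and
\[
Lf=-\frac{\kappa_\theta}{6}f'''+\int R_uf\,\rho_\theta(du).
\]
Taylor's formula with integral remainder gives
$\|R_uf\|\le2\|f\|+\|\partial^4f\|/24$. Hence $\|Lf\|\le2d\|f\|_{(4)}$. The
Fourier transform of $Lf$ is $\ell_\theta\hat f$. Comparing Fourier
transforms, we find that for $\|f\|_{(4)}<\infty$
\begin{equation}
\label{eq:duhamel}
f*(F^s-N^s)=\int_0^sL(f*F^r*N^{s-r})\,dr .
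\end{equation}

We first prove that
\begin{equation}
\label{eq:leading}
\|F-N-L\phi\|=o(d).
\end{equation}
Fix $0<\eta<1/5$. Taking $f=N^\eta$ and $s=1-\eta$ in (\ref{eq:duhamel})
gives
\[
F^{1-\eta}*N^\eta-N=\int_0^{1-\eta}L(F^r*N^{1-r})\,dr .
\]
For fixed $r$, $F^r\to N(0,r)$ weakly, and $N^{1-r}\to N(0,1-r)$ in
$\|\cdot\|_{(4)}$. Convolution with a fixed integrable function turns weak
convergence of probability measures into norm convergence. Therefore
$\|F^r*N^{1-r}-\phi\|_{(4)}\to0$, boundedly in $r\le1-\eta$, and the
integral is $(1-\eta)L\phi+o(d)$.

Next, by Assumption \ref{ass:2}, $F^{1-\eta}$ is within $o(d)$ of
$f=g_\theta^{*4}*F^{1/5-\eta}$. Here $\|f\|_{(4)}\le C$ with $C$
independent of $\eta$. By (\ref{eq:duhamel}) with $s=\eta$,
\[
\|F-F^{1-\eta}*N^\eta\|\le\|f*(F^\eta-N^\eta)\|+o(d)\le2C\eta d+o(d).
\]
Since $\eta$ is arbitrary and $\|L\phi\|=O(d)$, (\ref{eq:leading}) follows.

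For all real $u$ we have $r_u(x)\ge-C(1+x^4)e^{|x|}\phi(x)$. For $|u|\le1$
this is Taylor's formula, and for $|u|>1$ it follows by dropping the
positive terms containing $\phi(x-u)$. So $L\phi/d$ is bounded below by a
fixed integrable function. The maps $x\mapsto(x-a_\theta)/b_\theta$ carry
$N$ to $\Phi$ and converge uniformly to the identity on the compact space
$\Rb$. Hence (\ref{eq:leading}) yields Assumption \ref{ass:1}, and the
tangents are the weak limit points of $L\phi/d$. The map $u\mapsto r_u$ is
bounded and weakly continuous on $\Rb$. This proves (\ref{eq:LK}), with
$|\kappa|+\rho(\Rb)=1$ and $c_\pm=\rho(\{\pm\infty\})$.

Suppose that $\nu_0=h\Phi$ with $h$ a polynomial. Then
$e^{t^2/2}\hat\nu_0(t)$ is a polynomial, and hence so is
\[
\int_{\R\setminus\{0\}}
\frac{(1+u^4)(e^{itu}-1)-itu+t^2u^2/2+it^3u^3/6}{u^4}\,\rho(du).
\]
Take its central difference at $t=0$ with step $s$ and of a large even
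order $2j$. This gives
\[
\int_{\R\setminus\{0\}}(1+u^{-4})\sin^{2j}(su/2)\,\rho(du)=0
\quad\text{for all }s,
\]
so $\rho(\R\setminus\{0\})=0$. Conversely, if $\rho(\R\setminus\{0\})=0$,
then
\[
\nu_0=\Big(\frac\kappa6H_3+\frac{\rho(\{0\})}{24}H_4-c_+-c_-\Big)\Phi .
\]
In particular no tangent is of the form $q\Phi$. By the remark after
Theorem \ref{thm:lbi}, $\beta^*-\alpha$ is of exact order $d$, and a test
is LBI exactly when its efficiency tends to one.

By Theorem \ref{thm:converse}, the skewness is LBI if and only if every
limit point has $\kappa\ge0$ and $\rho$ concentrated on $\{+\infty\}$. The
kurtosis is LBI if and only if every limit point has $\kappa=0$ and $\rho$
concentrated on $\{0,\pm\infty\}$. These statements are (\ref{eq:crit3})
and (\ref{eq:crit4}). \qed

\subsection{Proof of Corollary \ref{cor:levy}}

With $x=\sqrt m$ and $y=u/x$ put
\[
W(x)=\int\frac{y^3}{1+y^4}\Lambda(du),\qquad
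V(x)=\int\frac{y^4}{1+y^4}\Lambda(du),\qquad Q=|W|+V.
\]
Then $(\kappa_\theta,\rho_\theta(\R),d_\theta)=x^2(W,V,Q)$, and
\begin{equation}
\label{eq:compare}
\begin{gathered}
V\le x^{-4}M_4+\bar\Lambda\le2V,\\
|W-x^{-3}M_3|\le\int\min(|y|,|y|^{-1})\frac{y^4}{1+y^4}\Lambda(du)\le V.
\end{gathered}
\end{equation}
Each of (\ref{eq:crit3}) and (\ref{eq:crit4}) implies
\begin{equation}
\label{eq:gap}
\Lambda(x/M\le|u|\le Mx)=o(Q(x))\quad\text{for every }M>1.
\end{equation}
Under (\ref{eq:gap}), $\int g(y)y^4(1+y^4)^{-1}\Lambda(du)=o(Q)$ for every
bounded $g$ tending to zero at $0$ and $\pm\infty$. Consequently, up to
errors $o(Q(x))$, we have $W=x^{-3}M_3$, $V\ge\bar\Lambda$, and
\[
\bar\Lambda(2x)=\bar\Lambda(x),\qquad W(2x)=\frac{W(x)}8,\qquad
V(2x)=\bar\Lambda(x)+\frac{V(x)-\bar\Lambda(x)}{16}.
\]

We claim that (\ref{eq:gap}) implies $\xi=\bar\Lambda/Q\to0$. The relations
above give $Q(2x)\le Q(x)\{(1+7\xi(x))/8+o(1)\}$. Let $0<\epsilon<1$. Since
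$8\epsilon/(1+7\epsilon)>\epsilon$, for large $x$ the inequality
$\xi(x)\ge\epsilon$ implies $\xi(2x)\ge\epsilon$. If it held for one such
$x$, it would hold at all $2^jx$, and then
$\bar\Lambda(2^{j+1}x)/\bar\Lambda(2^jx)\to1$. This contradicts
$x^2\bar\Lambda(x)\to0$, which follows from the finite variance.

Thus (\ref{eq:crit3}) is equivalent to $W>0$ eventually and $V=o(W)$. By
(\ref{eq:compare}) this is the first condition of the corollary. Likewise
(\ref{eq:crit4}) implies $x^{-3}|M_3|+\bar\Lambda=o(V)$, which is the second
condition. Conversely, the second condition gives
$\bar\Lambda(\epsilon x)=o(x^{-4}M_4(x))$ for each $\epsilon\in(0,1)$. Hence
(\ref{eq:gap}) holds and $W=o(Q)$, which is (\ref{eq:crit4}). \qed

\subsection{Proof of Theorem \ref{thm:uniform}}

Write $S_n(g)=n^{-1/2}\sum_ig(x_i)$ and $\tau=\|h_1\|_2$. We also use
$\|\cdot\|_2$ for the norm of $L^2(\Phi^{\otimes n})$. The test $\omega_n$
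rejects for large values of
\[
U_n=T_{h\Phi}/\sqrt n=E_0[S_n(h)\mid Z].
\]

\begin{lemma}
\label{lem:proj}
$\|U_n-S_n(h_1)\|_2\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
$S_n(h_0)$ is a centered function of $(A,B)$, so its conditional
expectation is zero. On centered $g$, the linear map
$g\mapsto S_n(g)-E_0[S_n(g)\mid Z]$ has norm at most one. It is therefore
enough to treat $g=H_j$, $j\ge3$.

We have $z_i=x_i+\xi x_i+\zeta$ with $\xi,\zeta=O_P(n^{-1/2})$. Both $H_j'$
and $xH_j'$ are centered. Expanding the polynomial shows that
$\tilde S_n=n^{-1/2}\sum H_j(z_i)$ equals $S_n(H_j)+O_P(n^{-1/2})$. After
both variables are truncated to $[-M,M]$, their difference tends to zero in
$L^2$. The truncation error of $S_n(H_j)$ is uniformly small for large $M$,
because its fourth moments are bounded. So the $L^2$ distance from
$S_n(H_j)$ to the functions of $Z$ tends to zero.
\end{proof}

It suffices to prove $e_n(\omega_n;\theta)\to1$ along sequences
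$(\theta,n)$ in the stated ranges with $\theta\to0$. Put $t=\theta\sqrt n$.
Passing to a subsequence, either $n$ is constant and Theorem \ref{thm:lbi}
applies, or $n\to\infty$ and one of the following three cases occurs.

\medskip\noindent\emph{Case 1: $t\to0$.}
Since $F_\theta$ has mass one, $\bar u=\int u_\theta\,d\Phi=O(\theta^2)$.
Write $1+u_\theta=(1+\bar u)(1+w)$. Then $w$ is centered and
$\|w-\theta h/2\|_2=o(\theta)$. By orthogonality,
\[
\Big\|\prod_i(1+w(x_i))-1-\sum_iw(x_i)\Big\|_2^2
=(1+\|w\|_2^2)^n-1-n\|w\|_2^2=O(t^4).
\]
Also $(1+\bar u)^n=1+O(t^2)$. Hence $\Pi=\prod_i(1+u_\theta(x_i))$
satisfies $\|\Pi-1-tS_n(h)/2\|_2=o(t)$, and therefore
$E_0|\Pi^2-1-tS_n(h)|=o(t)$. The singular part of $F_\theta^{\otimes n}$
has mass $o(t^2)$. Thus, uniformly in $\omega$,
\[
\beta(\omega;\theta)-\alpha=tE_0[\omega U_n]+o(t).
\]
The expectation is maximized by $\omega_n$. By Lemma \ref{lem:proj}, $U_n$
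is bounded in $L^2$ and tends in law to $N(0,\tau^2)$. So the maximum tends
to $\tau\phi(k_\alpha)>0$, where $k_\alpha$ is the upper $\alpha$-point of
$\Phi$. Hence $e_n\to1$.

\medskip\noindent\emph{Case 2: $t\to t_0\in(0,\infty)$.}
Differentiability in quadratic mean implies that the log likelihood ratio
of $F_\theta^{\otimes n}$ to $\Phi^{\otimes n}$ is
$t_0S_n(h)-t_0^2\|h\|_2^2/2+o_P(1)$ \citep[Theorem 7.2]{vdV}. By Le Cam's
third lemma and Lemma \ref{lem:proj}, the power of $\omega_n$ tends to
$1-\Phi(k_\alpha-t_0\tau)>\alpha$.

Let $N_\theta$ be a smooth family of normal laws with $N_0=\Phi$ and score
$h_0$. Every invariant test has size $\alpha$ under $N_\theta$. Subtracting
the two expansions, we see that the log likelihood ratio of
$F_\theta^{\otimes n}$ to $N_\theta^{\otimes n}$ is
$t_0S_n(h_1)-t_0^2\tau^2/2+o_P(1)$. The limit law of $S_n(h_1)$ is
$N(0,\tau^2)$ under $N_\theta$ and $N(t_0\tau^2,\tau^2)$ under $F_\theta$.
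By the Neyman--Pearson lemma,
$\limsup\beta^*(\theta)\le1-\Phi(k_\alpha-t_0\tau)$. Hence $e_n\to1$, and
(i) is proved.

\medskip\noindent\emph{Case 3: $t\to\infty$, in (ii) or (iii).}
We show that the power of $\omega_n$ tends to one. Let $\gamma_3(G)$ and
$\gamma_4(G)$ denote the skewness and the kurtosis of a distribution $G$.
The critical values of their sample versions are $O(n^{-1/2})=o(\theta)$
and $3+o(\theta)$ respectively.

Split $F_\theta=F'+F''$, where $F'=\min\{(1+u_\theta)^2,4\}\Phi$. The mass
of $F''$ is
\[
\epsilon\le4\int_{u_\theta>1}u_\theta^2\,d\Phi+o(\theta^2)=o(\theta^2).
\]
The function $u\mapsto\min\{(1+u)^2,4\}$ is Lipschitz and has derivative $2$
at zero. So $dF'/d\Phi=1+\theta h+o(\theta)$ in $L^2(\Phi)$.

Generate each observation from $F'/(1-\epsilon)$ with probability
$1-\epsilon$, and otherwise from $F''/\epsilon$. Let $G$ and $G'$ be the
empirical distributions of the two groups, and let $s_0$ be the fraction in
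the second group. Then $s_0=o_P(\theta^2)$. For $j\le4$ the $j$-th moment
of $G$ is $\int x^j(1+\theta h)\,d\Phi+o_P(\theta)$, because
$n^{-1/2}=o(\theta)$. Therefore
\[
\gamma_4(G)=3+24\lambda\theta+o_P(\theta)\ \text{ in (ii)},\qquad
\gamma_3(G)=6\lambda\theta+o_P(\theta)\ \text{ in (iii)}.
\]

It remains to add the second group, if it is nonempty. We may assume that
$s_0\le1/2$ and that $G$ has mean $|\mu_0|\le1$ and standard deviation
$\sigma_0\ge1/2$. For $0\le s\le s_0$ let $G_s=(1-s)G+sG'$, with mean
$\mu_s$ and standard deviation $\sigma_s$. Then $G_{s_0}$ is the empirical
distribution of the whole sample. With $y=(x-\mu_s)/\sigma_s$ and
$\gamma_j=\gamma_j(G_s)$, differentiation gives
\begin{align*}
(1-s)\frac{d\gamma_4}{ds}
&=\int(y^4-2\gamma_4y^2-4\gamma_3y+\gamma_4)\,G'(dx),\\
(1-s)\frac{d\gamma_3}{ds}
&=\int\Big(y^3-\frac32\gamma_3y^2-3y+\frac12\gamma_3\Big)\,G'(dx).
\end{align*}
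Whenever $\gamma_4\le4$ we have $|\gamma_3|\le2$, and the first integrand is
bounded below by an absolute constant. Hence
\[
\gamma_4(G_{s_0})\ge\min\{\gamma_4(G),4\}-Cs_0=3+24\lambda\theta+o_P(\theta),
\]
which proves (ii).

Since $\sigma_s^2\ge(1-s)\{\sigma_0^2+(\mu_s-\mu_0)^2\}$, we have
$y_-\le C(1+x_-)$. So the second integrand is at least $-C(1+x_-^3)$
whenever $|\gamma_3|\le1$. Put $\Gamma=2Cs_0\int(1+x_-^3)\,dG'$. On the
event $|\gamma_3(G)|+\Gamma<1$ it follows that
$\gamma_3(G_{s_0})\ge\gamma_3(G)-\Gamma$. By the Cauchy--Schwarz
inequality,
\[
E[\Gamma]=2C\int(1+x_-^3)\,dF''
\le2C\Big\{\epsilon+\Big(\epsilon\int x_-^6\,dF_\theta\Big)^{1/2}\Big\}
=o(\theta).
\]
Thus $\gamma_3(G_{s_0})\ge6\lambda\theta+o_P(\theta)$, which proves the
convergence in (iii).

\medskip\noindent\emph{The exponent $6$.}
Let $3<p<6$ and choose $r$ with $2/p<r<1/(p-3)$. Let $P_\theta$ have
density proportional to $(1+\theta H_3+\theta^2H_3^2)\phi$, and put
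\[
F_\theta=(1-\theta^{rp})P_\theta+\theta^{rp}N(-\theta^{-r},1).
\]
As $rp>2$, Assumption \ref{ass:3} holds with $h=H_3$. Also
$\int|x|^p\,dF_\theta=O(1)$. The third central moment is
$O(\theta)-\theta^{r(p-3)}(1+o(1))$, which is negative for small $\theta$.
For each such $\theta$ the power of the skewness test tends to zero as
$n\to\infty$, so $\inf_ne_n<0$. \qed

\section{The earlier regularity condition}
\label{app:TMK}

Let $f(x;\theta)$ be densities, continuously differentiable in $\theta$, and
put
\[
g(x)=\sup_{0\le\theta\le\epsilon}
\frac{|(\partial/\partial\theta)f(x;\theta)|}{\phi(x)}.
\]
Assumption 1 of TMK requires that, for some $\epsilon>0$,
\[
\int_0^\infty\!\!\int_{-\infty}^\infty\sup_{|z|\le\sqrt n}g(a+bz)^n\,
e^{-n(a^2+b^2)/2}\,b^{n-2}\,da\,db<\infty .
\]
Given $x$, restrict the integral to $|a|\le1$ and
$|x|+1\le b\sqrt n\le|x|+2$. There the supremum is at least $g(x)^n$. Hence
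$g(x)^n\le C\exp\{(|x|+2)^2/2\}$. For $n\ge3$ this gives
\[
\Big|\frac{\partial}{\partial\theta}f(x;\theta)\Big|\le Ce^{-x^2/4},
\qquad0\le\theta\le\epsilon .
\]
By dominated convergence $D_\theta$ converges in norm to $h\Phi$, where $h$
is the score. So Assumption \ref{ass:1} of the present paper holds, with a
single tangent. The same bound gives $f(x;\theta)\le Ce^{-x^2/4}$. A
non-normal infinitely divisible law has $E[e^{cX^2}]=\infty$ for every
$c>0$ \citep[Theorem 26.1]{Sato}. Therefore no family of such laws
satisfies the condition of TMK.

\end{document}
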